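# The Price of Convergence in Resilient Multi-Agent $Q$-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the regular agents of a network with Byzantine agents can ever finish learning. When their costs differ, existing guarantees only confine their estimates to a neighborhood of the optimum, inside which the adversary may keep moving them. We show that on every $(2F+1)$-robust network with $F$-local adversaries, the regular agents can make their $Q$-values converge almost surely to a common limit. They also adopt a common policy after finitely many changes, with no separation condition on the actions. Convergence has a price, which we determine exactly for every such network. If the regular costs differ by at most $\Delta$ and the discount factor is $\gamma$, the optimal worst-case error is $\kappa_2\Delta/(1-\gamma)$ for unrestricted algorithms and $\kappa_3\Delta/(1-\gamma)$ for convergent ones. The constant $\kappa_2$ is defined by pairs of possible regular sets, and $\kappa_3$ by triples. Their ratio is at most two, and equals two on complete networks.

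## I. Introduction

In cooperative multi-agent reinforcement learning, agents observe a common controlled Markov chain, pay private costs, and seek a policy that minimizes the average cost. The $QD$-learning algorithm of [1] solves this problem by communication between neighbors, and its estimates converge almost surely. Xie, Mou and Sundaram [2] adapt it to Byzantine agents by discarding extreme values, as in resilient consensus [3] and optimization [4]. Their guarantee is that the estimates approach a neighborhood of the optimum. They note that the underlying dynamics need not converge to a constant [2, Remark 3], and their conclusion about policies requires well separated actions.

Neighborhood guarantees are also obtained in [5], [6]. The paper [7] proves consensus for policy evaluation with scalar features, and observes that the common value may have no limit. Exact convergence is known when only links are attacked [8], or when all agents face the same decision process [9]. With Byzantine agents and different costs, some error is unavoidable [2], [4], [7]. This does not show that the error must keep changing, and a slightly suboptimal controller is quite different from one that an attacker can switch forever. *Can the regular agents settle on one $Q$-function and one policy, and how much accuracy must they give up to do so?*

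In this paper, we answer both questions under the network and adversary assumptions of [2]. We give an algorithm whose estimates converge to the optimal $Q$-function of a fixed compromise cost, and whose policy eventually stops changing. We prove that no algorithm with either property has a smaller worst-case error, on any admissible network. On a complete network of $N$ agents, requiring convergence raises the optimal error factor from $F/(N-F)$ to $2F/(N-F)$. In particular, every algorithm that is optimally accurate there can be made to oscillate forever.

The closest earlier work is in distributed computing. Stabilizing and repetitive Byzantine consensus [10], [11] require the outputs to stop changing once the inputs do. There the inputs become exactly constant, whereas sample means do not, and the output need not approximate an average. The constant $2F/(N-F)$ appears in [12] as a lower bound caused by asynchrony. Our network is synchronous. Our triples are related to the 3-reach condition of [13], and our test of relayed values extends the consistency test of that paper. We also use the simulation method of [14], random retries as in [15], and a midpoint rule similar to that of [16].

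*Organization:* Section II states the problem. Section III constructs consensus procedures whose outputs converge when their inputs do. Section IV proves the lower bound, presents the algorithm and gives the main result. Section V concludes.

*Notation:* $\|\cdot\|$ is the maximum norm. For a vector $x$ indexed by the regular agents, its *range* is $[\min_n x_n,\max_n x_n]$, and $\mathrm{sp}(x)$ is the length of that interval. We set $\varepsilon_k=k2^{-k/2}$, so that $\sum_{j\ge k}\varepsilon_j=O(\varepsilon_k)$. We abbreviate "almost surely" to a.s.

## II. Problem Formulation

The agents are the nodes of a fixed directed graph $\mathcal G$ on $\mathcal V=\{1,\dots,N\}$, with $N\ge2$. In each time-step, agent $n$ can receive one message from each of its in-neighbors, which form the set $\mathcal N_n$. Fix $F\ge1$, and let
$$\mathcal S=\{S\subseteq\mathcal V:\ S\neq\emptyset,\ |\mathcal N_n\setminus S|\le F\text{ for all }n\in S\}.$$
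An unknown set $\mathcal R$ of agents is regular. The other agents are Byzantine. They collude and send arbitrary, possibly conflicting, messages. They know the model and all past and present observations, messages and coin tosses, but not future ones.

**Assumption 1.** The Byzantine set is $F$-local, that is, $\mathcal R\in\mathcal S$. The graph is $(2F+1)$-robust [3].

Call a nonempty set *closed* if each of its nodes has at most $2F$ in-neighbors outside it. Robustness says precisely that
$$\text{any two closed sets intersect.}\tag{1}$$

As in [2], a global controller drives a Markov chain with finite state set $\mathcal X$, finite action set $\mathcal U$ and unknown transition probabilities $p^u_{ij}$. Every agent sees the states, the actions and its own random costs.

**Assumption 2.** Every pair $(i,u)$ is visited infinitely often a.s. Given the entire past at a visit to $(i,u)$, the next state has law $p^u_{i\cdot}$, and the cost of regular agent $n$ has mean $c_n(i,u)$ and variance at most $\sigma^2$. The constant $\sigma$ is unknown.

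Fix $\gamma\in(0,1)$. For a cost table $c$, let $V_\pi(c)$ be the discounted cost of a policy $\pi:\mathcal X\to\mathcal U$, and let $V(c)$ be the optimal value function. Let $Q(c)$ be the solution of
$$Q_{i,u}=c(i,u)+\gamma\sum_jp^u_{ij}\min_vQ_{j,v}.$$
The target cost and the heterogeneity are
$$c^{\mathcal R}=\frac1{|\mathcal R|}\sum_{n\in\mathcal R}c_n,\qquad \Delta=\max_{n,l\in\mathcal R}\|c_n-c_l\|.$$

An algorithm is any rule by which agent $n$ computes its messages, an estimate $Q^n_t$ and a policy $\pi^n_t$ from its history and private coins. It may depend on $\mathcal G$, $F$ and $\gamma$. Each property below must hold a.s., for every regular agent, every instance satisfying the assumptions and every attack.

**Definition 1 (Accuracy).** An algorithm has *value factor* $\kappa\ge0$ if
$$\limsup_{t\to\infty}\|Q^n_t-Q(c^{\mathcal R})\|\le\frac{\kappa\Delta}{1-\gamma}.$$
It has *policy factor* $\kappa\ge0$ if
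$$\limsup_{t\to\infty}\|V_{\pi^n_t}(c^{\mathcal R})-V(c^{\mathcal R})\|\le\frac{2\kappa\Delta}{1-\gamma}.$$

**Definition 2 (Convergence).** An algorithm is *convergent* if $Q^n_t$ has a limit. It *settles* if $\pi^n_t$ is eventually constant.

**Remark 1.** The bound in [2, Remark 4] corresponds to value factor $1$. Definition 2 allows the limit to depend on the attack, and even on the agent. Our lower bound holds for this weak requirement, while our algorithm gives all regular agents the same limit.

## III. Convergent Consensus for Time-Varying Inputs

Learning produces inputs that converge but never become constant. Running resilient consensus afresh on each new input lets the adversary choose a different outcome each time. This section removes that freedom. Assumption 1 holds throughout, and the proofs are in the appendix.

### A. Brackets

Given values $x_n$, the agents set $\ell_n=h_n=x_n$ and perform $N$ rounds of
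$$\begin{aligned}\ell_n&\leftarrow\min\{\ell_n,\ (F+1)\text{-th smallest }\ell\text{-value received}\},\\ h_n&\leftarrow\max\{h_n,\ (F+1)\text{-th largest }h\text{-value received}\}.\end{aligned}$$
An agent that receives at most $F$ values makes no change. We call the resulting interval $[\ell_n,h_n]$ the *bracket* of agent $n$.

**Lemma 1.** Every regular bracket lies in the range of $x$, even if agents discard arbitrary messages. Moreover, there is a 1-Lipschitz function $m$, depending only on $\mathcal G$, $F$ and $\mathcal R$, such that every regular bracket contains $m(x)$ whenever no message between regular agents is discarded.

Let $\mathrm{Agree}_k$ be the procedure that replaces each $x_n$ by the midpoint of its bracket, $k$ times in succession. It takes $kN$ rounds and never enlarges the range. If no regular message is discarded, the midpoints lie between $(\min_n x_n+m(x))/2$ and $(m(x)+\max_n x_n)/2$. In that case the output has spread at most $2^{-k}\mathrm{sp}(x)$.

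### B. Convergence of the Outputs

Suppose that agent $n$ receives an input $y_n(k)$ in each epoch $k\ge k_0$ and must produce an output $a_n(k)$. Set $a_n(k_0-1)=0$.

*Procedure Project.* Compute the brackets of $y(k)$. Each agent projects $a_n(k-1)$ onto its bracket. Apply $\mathrm{Agree}_k$ to the projections to obtain $a(k)$.

**Proposition 1 (Convergence).** Under Project, each regular output lies in the range of $y(k)$. If every regular input converges, then the regular outputs converge to a common limit.

The adversary may still make this convergence slow. A rate is needed to resolve ties between actions, so we give a second procedure. Call a sequence *tame* if $|y(k)-y(k-1)|\le\varepsilon_k$ for all large $k$.

*Procedure Track.* Agent $n$ keeps a set $D_n\subseteq\mathcal N_n$, initially empty. In epoch $k$:

1. Apply $\mathrm{Agree}_k$ to $y(k)$, with agent $n$ discarding all messages from $D_n$.
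2. Apply $\mathrm{Agree}_k$ to the results, discarding nothing, to obtain $a(k)$.
3. Draw a uniformly random subset of $\mathcal N_n$ of size at most $F$. If $|a_n(k)-a_n(k-1)|>2\varepsilon_k$, replace $D_n$ by this subset.

**Proposition 2 (Rate).** Under Track, each regular output lies in the range of $y(k)$. Suppose that the regular inputs are a.s. tame and do not anticipate the draws. Then a.s. there is a number $a_\infty$ such that $|a_n(k)-a_\infty|=O(\varepsilon_k)$ for all $n\in\mathcal R$.

## IV. Convergent Resilient $Q$-Learning

We first identify the accuracy that no convergent algorithm can improve on, and then attain it.

### A. Limitations of Convergent Algorithms

For $K\subseteq S$, let $\mathrm{reach}(K,S)$ be the set of nodes that have a path inside $S$ to a node of $K$. It includes $K$.

**Definition 3 (Core).** Let $S_1,S_2,S_3\in\mathcal S$. For a nonempty $K\subseteq S_1\cap S_2\cap S_3$, put $W_{ab}=\mathrm{reach}(K,S_a\cap S_b)$. We call $K$ a *core* of the triple if every node lying in two of $W_{12},W_{13},W_{23}$ belongs to $K$. A nonempty $K\subseteq S_1\cap S_2$ is a core of the pair $(S_1,S_2)$ if $\mathrm{reach}(K,S_1\cap S_2)=K$.

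The cores of a pair are exactly the cores of the triple obtained by repeating either of its sets. By (1), $S_1\cap S_2$ and $S_1\cap S_3$ are nonempty. They are therefore closed, so they intersect. Thus every triple has a core, namely $S_1\cap S_2\cap S_3$. Define
$$\kappa_2=\max_{\substack{S_1,S_2\in\mathcal S\\K\text{ a core}}}\Big(1-\frac{|K|}{|S_1|}\Big),\qquad \kappa_3=\max_{\substack{S_1,S_2,S_3\in\mathcal S\\K\text{ a core}}}\Big(1-\frac{|K|}{|S_1|}\Big).\tag{2}$$

**Proposition 3.** We have $\kappa_2\le\kappa_3\le2\kappa_2$ and $\kappa_3<1$. If $\mathcal G$ is undirected, then
$$\kappa_2=\max\frac{|S_1\setminus S_2|}{|S_1|}<\kappa_3=\max\frac{|S_1\setminus(S_2\cap S_3)|}{|S_1|}.$$
If $\mathcal G$ is complete, then $\kappa_2=F/(N-F)$ and $\kappa_3=2F/(N-F)$.

*Proof:* Pairs are special triples and cores are nonempty, so $\kappa_2\le\kappa_3<1$. A core of a triple equals $W_{12}\cap W_{13}$, where $W_{1b}$ is a core of $(S_1,S_b)$. Hence $|S_1\setminus K|\le2\kappa_2|S_1|$.

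If $\mathcal G$ is undirected, each component of the subgraph on $S_a\cap S_b$ is closed. By (1) there is only one component, so $W_{ab}=S_a\cap S_b$ and the only core is the full intersection. For strictness, take a pair attaining $\kappa_2$ and let $S_3$ be $\mathcal V$ minus one node of $S_1\cap S_2$.

If $\mathcal G$ is complete, $\mathcal S$ consists of the sets of size at least $N-F$, and (1) gives $N>4F$. The maxima are attained by sets with disjoint complements of size $F$. ∎

**Proposition 4.** An algorithm with value factor $\kappa<\kappa_3$ is not convergent, and an algorithm with policy factor $\kappa<\kappa_3$ does not settle. In each case the failure has probability one on an instance with one state, two actions and Gaussian costs. No algorithm has a value or policy factor below $\kappa_2$.

*Proof:* Take $S_1,S_2,S_3$ and $K$ attaining $\kappa_3$. Fix $n\in K$ and $0<\delta<\kappa_3-\kappa$. The controller alternates between the two actions. We build one system that contains three executions of the algorithm.

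*The system.* Consider the pairs $(l,a)$ with $a\in\{1,2,3\}$ and $l\in S_a$. Identify $(l,a)$ with $(l,b)$ when $l\in W_{ab}$. This relation is transitive, because a node in two of the sets $W_{ab}$ is in $K$, and hence in all three. Each class is a *process*, which runs the code of its agent $l$ with its own coins and costs.

If a process contains $(l,a)$ and $j\in\mathcal N_l\cap S_a$, its message from $j$ is the one that the process of $(j,a)$ addresses to $l$. This is unambiguous, since $l\in W_{ab}$ and $j\in\mathcal N_l\cap S_a\cap S_b$ imply $j\in W_{ab}$. From any other neighbor the process receives nothing.

The processes of the pairs $(l,a)$, $l\in S_a$, form *copy $a$*. This copy is an execution with regular set $S_a$, in which the Byzantine agents simulate all remaining processes. Agent $n$ is the same process in all three copies.

*The costs.* All costs are independent Gaussians of variance one. The mean costs of the two actions are $(0,\delta)$ for type I and $(1,\delta-1)$ for type II. A process of copy 3 always has type I if its agent is in $W_{23}$, and type II otherwise. We call the other processes *free*. They all have type II in *mode 1* and type I in *mode 2*.

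Suppose that mode 1 is used at all times. The type I agents of copy 1 are those in $W_{13}\cap W_{23}=K$. That copy has $\Delta=1$ and average cost $(\kappa_3,\delta-\kappa_3)$. Write $q_t$ for the estimate of agent $n$ for action 2. Value factor $\kappa$ gives
$$\limsup_t q_t\le\frac{\delta-\kappa_3+\kappa}{1-\gamma}<0.$$
Action 1 loses $(2\kappa_3-\delta)/(1-\gamma)>2\kappa/(1-\gamma)$, so policy factor $\kappa$ gives $\pi^n_t=2$ eventually.

Suppose instead that mode 2 is used at all times. All agents of copy 2 have type I, so that copy has $\Delta=0$. Value factor $\kappa$ gives $q_t\to\delta$, and policy factor $\kappa$ gives $\pi^n_t=1$ eventually.

In the value case, let $B^1_t=\{q_t<0\}$ and $B^2_t=\{q_t>\delta/2\}$. In the policy case, let $B^1_t=\{\pi^n_t=2\}$ and $B^2_t=\{\pi^n_t=1\}$. Under constant mode $a$, the event $B^a_t$ holds for all large $t$ a.s.

*The attack.* A deterministic schedule that is eventually in mode $a$ differs from constant mode $a$ in finitely many Gaussian means. The two laws have the same null sets, so $\mathbb P(B^a_t)\to1$ under such a schedule too.

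We can therefore choose deterministic times $t_1<t_2<\cdots$ inductively. In phase $j$, use mode $a\equiv j\pmod 2$ up to a time $t_j$ with $\mathbb P(B^a_{t_j})\ge1-2^{-j}$. Later phases do not affect this probability. By the Borel–Cantelli lemma, both $B^1_t$ and $B^2_t$ occur infinitely often a.s. The types in copy 3 never change, so that copy satisfies Assumptions 1 and 2. It is the required execution.

For the last claim, use a triple $(S_1,S_2,S_1)$ attaining $\kappa_2$, take $0<\delta<\kappa_2-\kappa$, and stay in mode 2. Copy 2 forces $B^2_t$ eventually. Copy 3 has type I exactly on $W_{23}=K$, so the calculation made for mode 1 forces $B^1_t$ eventually. These events are disjoint. ∎

### B. The Algorithm

Fix a state-action pair and an epoch $k$, and suppose that each agent holds a number $\theta_n$. We construct an input $y_n(k)$ for Track that is both accurate and tame.

*Relaying.* For $N^2$ rounds, the agents forward values along all walks. The length $|w|$ of a walk is its number of edges, and $wq$ denotes concatenation. Agent $n$ sets $z(n)=\theta_n$ for its trivial walk. If $w$ ends at $l\in\mathcal N_n$, agent $n$ assigns to the extension of $w$ to $n$ the value that $l$ reports for $z(w)$, or $0$ if there is no report. It thus knows $z(w)$ for every walk $w$ that ends at $n$ and has $|w|\le N^2$.

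*Testing.* A set $S\in\mathcal S$ containing $n$ *passes* at $n$ if
$$z(wq)=z(wq')$$
whenever $q,q'$ are walks inside $S$ from the end of $w$ to $n$, and $|wq|,|wq'|\le N^2$. The walk $w$ need not lie in $S$.

Let $S$ pass, and let $w$ end in $\mathrm{reach}(\{n\},S)$ with $|w|\le N^2-N$. Write $z^S(w)$ for the common value above, and put $\theta^S_l=z^S(l)$. Regular agents relay correctly, so $\mathcal R$ passes and $\theta^{\mathcal R}_l=\theta_l$ wherever it is defined.

For three sets of $\mathcal S$ containing $n$, put $K^0=\{n\}$. Let $K^{j+1}$ consist of the nodes lying in at least two of the three sets $\mathrm{reach}(K^j,S_a\cap S_b)$. The sets $K^j$ increase and are constant from $j=N-1$ on. Their limit $K_n(S_1,S_2,S_3)$ is a core, and it is symmetric in its arguments.

**Lemma 2.** If $S_1,S_2,S_3$ pass at $n$, then $\theta^{S_1}_l=\theta^{S_2}_l=\theta^{S_3}_l$ for all $l\in K_n(S_1,S_2,S_3)$.

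*Proof:* We show by induction on $j\le N-1$ that the three values $z^{S_a}(w)$ are defined and equal whenever $w$ ends in $K^j$ and $|w|\le N^2-(j+1)N$. For $j=0$, all three are $z(w)$.

Let $w$ end at $l\in K^{j+1}$, with $|w|\le N^2-(j+2)N$. For two of the pairs $\{a,b\}$, there is a path $q$ from $l$ to $K^j$ inside $S_a\cap S_b$, and $|q|<N$. The test and the induction hypothesis give
$$z^{S_a}(w)=z^{S_a}(wq)=z^{S_b}(wq)=z^{S_b}(w).$$
Two such equalities connect all three values. The case $j=N-1$, with $w$ trivial, is the lemma. ∎

*Selecting.* Let $\mathcal H$ be the family of sets that have passed at $n$ in every epoch so far. For $S\in\mathcal H$, let $J_S$ be the last epoch $j\le k$ in which
$$\max_l|\theta^S_l(j)-\theta^S_l(j-1)|>\varepsilon_j,$$
or $0$ if there is none. Let $S^*$ minimize $J_S$, with ties broken in a fixed order. Agent $n$ sets
$$y_n(k)=\max_{S'\in\mathcal H}\ \min_{S''\in\mathcal H}\ \operatorname{average}\big\{\theta^{S^*}_l:\ l\in K_n(S^*,S',S'')\big\}.\tag{3}$$

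**Lemma 3.** For each regular $n$, the number $y_n(k)$ lies in the range of $\theta(k)$, and within $\kappa_3\,\mathrm{sp}(\theta(k))$ of the average of $\theta(k)$ over $\mathcal R$. If all regular sequences $\theta_l$ are tame, so is $y_n$.

*Proof:* We have $\mathcal R\in\mathcal H$. Choosing $S'=\mathcal R$ bounds (3) from below, and choosing $S''=\mathcal R$ bounds it from above. By Lemma 2, each bound is an average of the true values $\theta_l$ over a core $K$ of a triple that includes $\mathcal R$. Such an average lies in the range of $\theta(k)$. It differs from the average over $\mathcal R$ by at most $(1-|K|/|\mathcal R|)\,\mathrm{sp}(\theta(k))$, and (2) gives the first claim.

The family $\mathcal H$ decreases, so it is eventually constant. Each $J_S$ is nondecreasing in $k$, so it is eventually constant or tends to infinity. Tameness makes $J_{\mathcal R}$ bounded. Hence $S^*$ is eventually a fixed set with bounded $J_{S^*}$. From then on, (3) is a fixed 1-Lipschitz function of finitely many tame sequences. ∎

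Choose $k_0\ge1$ with $2^k\ge N^2+2kN$ for all $k\ge k_0$. Each epoch of the following algorithm then ends before the next epoch of the same pair begins.

> **Algorithm 1: Convergent resilient $Q$-learning at agent $n$**
>
> For each pair $(i,u)$ in parallel, start epoch $k\ge k_0$ after its $2^k$-th visit.
>
> 1. Let $\theta_n(k)$ be the average cost over the first $2^k$ visits, and let $\hat p^u_{i\cdot}(k)$ be the empirical law of the next state over those visits.
> 2. Relay, test and select to obtain $y_n(k)$ from (3).
> 3. Run epoch $k$ of Track to obtain $a_n(k)$.
>
> At each time $t$, once every pair has completed an epoch:
>
> 4. Form a cost table $\hat c^n_t$ and a kernel $\hat p_t$ from the values $a_n$ and $\hat p$ of each pair's last completed epoch. Let $Q^n_t$ be the optimal $Q$-function of this model.
> 5. Let $\tau_t$ be the least number of visits to any pair. Let $\pi^n_t(i)$ be the lowest-numbered action $u$ with $Q^n_t(i,u)\le\min_vQ^n_t(i,v)+\tau_t^{-1/4}$.

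### C. Main Result

**Theorem 1.** Under Assumptions 1 and 2, Algorithm 1 guarantees that a.s. there are a cost table $c_\infty$ and a policy $\pi_\infty$, optimal for $c_\infty$, with the following properties.

1. Entrywise, $\min_{l\in\mathcal R}c_l\le c_\infty\le\max_{l\in\mathcal R}c_l$. Also, $\|c_\infty-c^{\mathcal R}\|\le\kappa_3\Delta$.
2. For every regular agent, $\|Q^n_t-Q(c_\infty)\|=O(\tau_t^{-1/2}\log\tau_t)$.
3. For every regular agent, $\pi^n_t=\pi_\infty$ for all large $t$.

Furthermore, on every $(2F+1)$-robust network, the smallest value factor of a convergent algorithm and the smallest policy factor of an algorithm that settles both equal $\kappa_3$. Over all algorithms, the smallest value factor and the smallest policy factor both equal $\kappa_2$.

*Proof:* Fix $(i,u)$. The centered costs at successive visits are martingale differences, so $\mathbb E(\theta_n(k)-c_n(i,u))^2\le\sigma^22^{-k}$. Therefore
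$$\mathbb E\sum_k\frac{(\theta_n(k)-c_n(i,u))^2}{\varepsilon_k^2}\le\sigma^2\sum_kk^{-2}<\infty,$$
and $\theta_n(k)-c_n(i,u)=o(\varepsilon_k)$ a.s. The same argument applies to the empirical transition probabilities. Since $\varepsilon_{k-1}\le\sqrt2\,\varepsilon_k$, every regular sequence $\theta_n$ is tame.

By Lemma 3 and Proposition 2, the outputs $a_n(k)$ converge at rate $O(\varepsilon_k)$ to a common limit, which we call $c_\infty(i,u)$. They lie in the range of $y(k)$, so they inherit both bounds of Lemma 3. Letting $k\to\infty$ proves property 1.

The Bellman operator is a $\gamma$-contraction. Hence, for any cost table $c$,
$$\|Q^n_t-Q(c)\|\le\frac{\|\hat c^n_t-c\|+\gamma\|Q(c)\|\max_{i,u}\|\hat p^u_{t,i\cdot}-p^u_{i\cdot}\|_1}{1-\gamma}.\tag{4}$$
The last completed epoch of every pair has $2^k\ge\tau_t/4$. Taking $c=c_\infty$ proves property 2.

The error in property 2 is $o(\tau_t^{-1/4})$, and $\tau_t^{-1/4}\to0$. For large $t$, the actions admitted in step 5 are therefore exactly the minimizers of $Q(c_\infty)_{i,\cdot}$. This proves property 3 and the optimality of $\pi_\infty$.

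Taking $c=c^{\mathcal R}$ in (4) gives value factor $\kappa_3$. For every policy $\pi$, property 1 gives $\|V_\pi(c_\infty)-V_\pi(c^{\mathcal R})\|\le\kappa_3\Delta/(1-\gamma)$. Applying this to $\pi_\infty$ and to an optimal policy for $c^{\mathcal R}$ gives policy factor $\kappa_3$.

Proposition 4 supplies all the lower bounds, so it remains to attain $\kappa_2$. Replace (3) by
$$y_n(k)=\max_{S\in\mathcal H}\ \min_{S'\in\mathcal H}\ \operatorname{average}\{\theta^S_l:\ l\in K_n(S,S',S')\}.$$
The choices $S=\mathcal R$ and $S'=\mathcal R$ bound this number by true averages over cores of pairs that include $\mathcal R$. As in Lemma 3, it follows that $\limsup_t\|\hat c^n_t-c^{\mathcal R}\|\le\kappa_2\Delta$. Now (4) gives value factor $\kappa_2$. The same estimate holds for the value of each fixed policy, so a greedy policy for $Q^n_t$ gives policy factor $\kappa_2$. ∎

**Corollary 1.** If step 2 is replaced by $y_n(k)=\theta_n(k)$, properties 1–3 hold with $1$ in place of $\kappa_3$. If Track is also replaced by Project, the algorithm is deterministic, and all regular estimates still converge a.s. to a common $Q(c_\infty)$ with $\min_{l\in\mathcal R}c_l\le c_\infty\le\max_{l\in\mathcal R}c_l$.

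*Proof:* The inputs $\theta_n$ are tame, and each is within $\mathrm{sp}(\theta(k))$ of their average. Repeat the proof of Theorem 1, using Proposition 1 for the second claim. ∎

**Remark 2.** The relay step requires knowledge of $\mathcal G$ and exponentially many values per message. The algorithms of Corollary 1 need no knowledge of the network beyond $N$, $F$ and the agent's own neighbors, and they send two numbers per state-action pair per time-step. All of these algorithms estimate the transition kernel, unlike that of [2], and Assumption 2 adds a variance bound to the finite means assumed there. Properties 2 and 3 are asymptotic. The wait for a successful draw in Track can be very long, although the accuracy bounds of Lemma 3 hold in every epoch.

**Remark 3.** Property 3 holds even when the adversary creates exact ties between actions. If every suboptimal action for $c^{\mathcal R}$ has a $Q$-value gap larger than $2\kappa_3\Delta/(1-\gamma)$, then $\pi_\infty$ is also optimal for $c^{\mathcal R}$.

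**Remark 4.** A factor below $\kappa_3$ is incompatible with Definition 2 even if Definition 1 is only required with a fixed probability $\beta>1/2$. The argument uses rare outliers, as in [17].

In phase $j$ of the attack, let the free processes sample from a law $P_j$, where $P_1$ is of type II. Obtain $P_{j+1}$ by mixing $P_j$ with a point mass of weight $\eta_j$, placed so that the mean switches type. Each $P_j$ has finite variance. Fix a small $\zeta>0$. Choose $t_j>t_{j-1}$ so that the relevant event $B^a_{t_j}$ has probability at least $\beta-\zeta$ when $P_j$ is used from time zero. Then put $\eta_j=\zeta2^{-j}/(2Nt_j)$.

There are at most $2N$ free processes. Up to time $t_j$, the actual schedule is thus within total variation distance $\sum_{s<j}2Nt_s\eta_s\le\zeta$ of constant use of $P_j$. Each event $B^a_{t_j}$ therefore has probability at least $\beta-2\zeta$, and both kinds occur infinitely often with probability at least $2\beta-1-4\zeta>0$. We make no claim when a failure probability is allowed and $\sigma$ is also known.

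## V. Conclusion

On a $(2F+1)$-robust network, $F$-local Byzantine agents can influence what the regular agents learn, but cannot prevent them from settling on one $Q$-function and one policy. The best accuracy compatible with settling is determined by triples of possible regular sets, while the best unrestricted accuracy is determined by pairs. Convergence at most doubles the optimal error. It strictly increases that error on every undirected network, and doubles it on complete ones. Whether $\kappa_3$ can be attained with polynomial communication on every such network remains open.

## References

[1] S. Kar, J. M. F. Moura, and H. V. Poor, "QD-learning: A collaborative distributed strategy for multi-agent reinforcement learning through consensus + innovations," *IEEE Trans. Signal Processing*, vol. 61, no. 7, 2013.

[2] Y. Xie, S. Mou, and S. Sundaram, "Towards resilience for multi-agent QD-learning," arXiv preprint, 2021.

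[3] H. J. LeBlanc, H. Zhang, X. Koutsoukos, and S. Sundaram, "Resilient asymptotic consensus in robust networks," *IEEE J. Selected Areas in Communications*, vol. 31, no. 4, 2013.

[4] S. Sundaram and B. Gharesifard, "Distributed optimization under adversarial nodes," *IEEE Trans. Automatic Control*, vol. 64, no. 3, 2019.

[5] Y. Xie, S. Mou, and S. Sundaram, "Communication-efficient and resilient distributed Q-learning," *IEEE Trans. Neural Networks and Learning Systems*, 2024.

[6] Z. Wu, H. Shen, T. Chen, and Q. Ling, "Byzantine-resilient decentralized TD learning with linear function approximation," arXiv:2009.11146, 2020.

[7] Hairi, M. Fang, Z. Zhang, A. Velasquez, and J. Liu, "On the hardness of decentralized multi-agent policy evaluation under Byzantine attacks," in *Proc. WiOpt*, 2024.

[8] H. Lee and D. Panagou, "Fully Byzantine-resilient distributed multi-agent Q-learning," arXiv:2604.02791, 2026.

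[9] S. Maity and A. Mitra, "Robust federated Q-learning with almost no communication," arXiv:2609.20174, 2026.

[10] D. Angluin, M. J. Fischer, and H. Jiang, "Stabilizing consensus in mobile networks," in *Proc. DCOSS*, 2006.

[11] D. Dolev and E. N. Hoch, "OCD: Obsessive consensus disorder (or repetitive consensus)," in *Proc. PODC*, 2008.

[12] E.-M. El-Mhamdi, S. Farhadkhani, R. Guerraoui, A. Guirguis, L.-N. Hoang, and S. Rouault, "Collaborative learning in the jungle," in *Proc. NeurIPS*, 2021.

[13] D. Sakavalas, L. Tseng, and N. H. Vaidya, "Asynchronous Byzantine approximate consensus in directed networks," arXiv:2004.09054, 2020.

[14] M. J. Fischer, N. A. Lynch, and M. Merritt, "Easy impossibility proofs for distributed consensus problems," *Distributed Computing*, vol. 1, 1986.

[15] M. Ben-Or, "Another advantage of free choice: Completely asynchronous agreement protocols," in *Proc. PODC*, 1983.

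[16] B. Charron-Bost, M. Függer, and T. Nowak, "Fast, robust, quantizable approximate consensus," in *Proc. ICALP*, 2016.

[17] R. R. Bahadur and L. J. Savage, "The nonexistence of certain statistical procedures in nonparametric problems," *Ann. Math. Statist.*, vol. 27, 1956.

[18] R. Durrett, *Probability: Theory and Examples*, 5th ed. Cambridge University Press, 2019.

## Appendix

### A. Proof of Lemma 1

One of the $F+1$ smallest values received by a regular agent comes from a regular agent. By induction, no regular $\ell_n$ falls below $\min_l x_l$. Similarly, no regular $h_n$ exceeds $\max_l x_l$. Also $\ell_n\le x_n\le h_n$. This proves the first claim.

Let $\ell^\circ_n(r)$ and $h^\circ_n(r)$ be the values after $r$ rounds when the Byzantine agents are silent and no regular message is discarded. Put $m(x)=\max_{n\in\mathcal R}\ell^\circ_n(N)$. This is a composition of order statistics, so it is 1-Lipschitz. Adding values to a list, or lowering its entries, cannot raise its $(F+1)$-th smallest entry. By induction, under any attack we have $\ell_n\le\ell^\circ_n(N)\le m(x)$, and similarly $h_n\ge h^\circ_n(N)$.

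It remains to show that $m(x)\le h^\circ_l(N)$ for every regular $l$. Otherwise, $\ell^\circ_n(N)>\xi>h^\circ_l(N)$ for some $n$, $l$ and $\xi$. The $N+1$ sets
$$Z_r=\{j\in\mathcal R:\ell^\circ_j(r)>\xi\},\qquad 0\le r\le N,$$
are nonempty and decreasing, so $Z_r=Z_{r+1}$ for some $r<N$. A node of this set has at most $F$ regular in-neighbors outside it, since it would otherwise leave in the next round. It also has at most $F$ Byzantine in-neighbors. Thus $Z_r$ is a closed subset of $\{j:x_j>\xi\}$. The same argument for $h^\circ$ gives a closed subset of $\{j:x_j<\xi\}$. This contradicts (1). ∎

### B. Proof of Proposition 1

The range claim follows from Lemma 1, and $\mathrm{sp}(a(k))\le2^{-k}\mathrm{sp}(y(k))\to0$. Since $m$ is continuous, $m(y(k))$ converges to some $m_\infty$.

The bracket of agent $n$ contains $m(y(k))$. Its projected value therefore lies between $a_n(k-1)$ and $m(y(k))$. The procedure $\mathrm{Agree}_k$ does not enlarge the range. Hence, for every $\delta>0$, the sequence
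$$\max\Big\{\max_{n\in\mathcal R}a_n(k),\ m_\infty+\delta\Big\}$$
is eventually nonincreasing.

If $\limsup_k\max_na_n(k)>m_\infty$, choose $\delta$ smaller than the difference. Then $\max_na_n(k)$ converges. Symmetrically, if $\liminf_k\min_na_n(k)<m_\infty$, then $\min_na_n(k)$ converges. In either case the vanishing spread gives a common limit. In the remaining case, all outputs converge to $m_\infty$. ∎

### C. Proof of Proposition 2

Neither of the first two steps enlarges the range, and step 2 gives $\mathrm{sp}(a(k))\le2^{-k}\mathrm{sp}(y(k))$. Tame sequences are bounded, so this spread is $O(2^{-k})$.

Call an epoch *clean* if $D_n=\mathcal N_n\setminus\mathcal R$ for every regular $n$ during step 1. In a clean epoch, that step computes $\Psi^k(y(k))$, where $\Psi(x)=(\ell^\circ(N)+h^\circ(N))/2$. The map $\Psi$ is 1-Lipschitz, does not enlarge the range, and at least halves the spread. Its iterates therefore converge to a constant vector, whose value $\phi(x)$ is 1-Lipschitz in $x$ and lies in the range of every iterate. Consequently, in a clean epoch,
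$$|a_n(k)-\phi(y(k))|\le2^{-k}\mathrm{sp}(y(k)).$$

Suppose that epochs $k-1$ and $k$ are clean and that $k$ is sufficiently large. Then
$$|a_n(k)-a_n(k-1)|\le\varepsilon_k+O(2^{-k})\le2\varepsilon_k.$$
No agent replaces its set, so epoch $k+1$ is clean. By induction, no replacement ever occurs again.

Let $E_k$ be the event that every regular agent replaces its set at the end of epoch $k$. Let $G_k$ be the event that every regular agent $n$ draws $\mathcal N_n\setminus\mathcal R$ in that epoch. Let $\mathcal F_k$ be the history just before these draws. Then $E_k\in\mathcal F_k$, $G_k\in\mathcal F_{k+1}$, and $\mathbb P(G_k\mid\mathcal F_k)$ is a positive constant.

Lévy's conditional Borel–Cantelli lemma [18] states that, a.s., events $A_k\in\mathcal F_{k+1}$ occur infinitely often exactly when $\sum_k\mathbb P(A_k\mid\mathcal F_k)=\infty$. Apply it first to $E_k\cap G_k$ and then to $E_{k-1}\cap G_{k-1}\cap G_k$. On the event that $E_k$ occurs infinitely often, $E_k\cap G_k\cap G_{k+1}$ also occurs infinitely often a.s. But this last event makes epochs $k+1$ and $k+2$ clean, which for large $k$ ends all replacements. Hence $E_k$ occurs only finitely often a.s.

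For every large $k$, some regular agent therefore has $|a_n(k)-a_n(k-1)|\le2\varepsilon_k$. The spreads are $O(2^{-k})$, so eventually every regular agent has $|a_n(k)-a_n(k-1)|\le3\varepsilon_k$. Summing these increments gives convergence at rate $O(\varepsilon_k)$, and the vanishing spread makes the limit common. ∎
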